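# Maximal Entropy Production and a Speed Limit for the Central Limit Theorem under a Fisher Information Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how fast the rescaled convolution map can remove relative entropy. Let $\rho$ be a non-Gaussian density on $\mathbb R^m$ with mean zero, identity covariance, relative entropy $D$ and finite Fisher information $I$, and put $\Lambda=I/D$. We prove that the normalized sum of $N\ge2$ copies keeps relative entropy at least $\max(N,\Lambda)^{-C\min(N,\Lambda)}$, where $C$ depends only on $m$. This is optimal up to the value of $C$. For densities bounded by a multiple of the Gaussian we also find the exact order. On the line, with a fixed bound on the Fisher information, one step can reduce a small relative entropy $D$ of such a density to order $D^{5/2}/\sqrt{\ln(1/D)}$, and no further.

## Section 1. Introduction, Notation, Preliminaries

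Let $\rho_N$ be the density of the normalized sum of $N$ independent copies of a random vector with density $\rho$, mean zero and identity covariance. Barron [Bar] proved that the relative entropy $D(\rho_N)$ with respect to the Gaussian $g$ tends to zero once it is finite. Carlen and Soffer [CS2] study the rate through the map $\rho\mapsto\rho\circledast\rho=\rho_2$. Their main theorem is the bound $D(\rho_N)\le C/N$ along powers of two, for finite Fisher information and finite fourth moment. It rests on an entropy production estimate: if $K^{-1}g\le\rho\le Kg$, one step removes at least a fixed fraction of $D(\rho)$.

We ask how far these statements can be improved for the most favorable density. Given the initial entropy and a bound on the Fisher information, how small can $D(\rho_N)$ be?

For one fixed density with enough moments, the behavior as $N\to\infty$ is governed by the first non-Gaussian cumulant [BCG1]; see also [HV]. This gives nothing uniform, because cumulants can vanish or be arbitrarily small. The uniform question for two summands goes back to Kac and McKean [McK]. Bobkov, Chistyakov and Götze showed that without regularity there is no lower bound, even for identically distributed summands [BCG2]. For summands on the line regularized by Gaussian noise, they proved a lower bound of the form $e^{-C/D}$. They also showed that this form is optimal when the two laws may differ [BCG3]. Courtade [Co] proved that

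$$D(\rho_N)\ge ND(\rho)-\tfrac12(N-1)J(\rho),$$

where $J$ is the relative Fisher information. The right side is nonpositive for every $N\ge 2$ once $J\ge4D$.

We show that the answer is governed by the ratio $\Lambda$ of Fisher information to relative entropy. The entropy can fall like $\Lambda^{-cN}$ until $N$ is comparable to $\Lambda$, and like $N^{-c\Lambda}$ afterwards. Up to the constant $c$, no density does better. In the first regime, for the class $K^{-1}g\le\rho\le Kg$ of [CS2], we find the exact exponent and the logarithmic correction.

The proofs use one picture. *Fisher information confines a fixed share of the entropy to frequencies $O(\sqrt\Lambda)$, and Gaussian tails confine it to positions $O(\sqrt{\ln(1/D)})$. Convolution removes entropy fastest when it is spread evenly over this box in phase space.* Sections 2 and 3 use only the frequency bound. Section 4 uses the whole box, and Section 5 constructs a density that fills a fixed fraction of it.

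We now fix notation. The letters $c,C$ denote positive constants that depend only on the dimension $m$, and $a\asymp b$ means $cb\le a\le Cb$. A density on $\mathbb R^m$ is **normalized** if it has mean zero and identity covariance. We write $G$ for a random vector with the standard Gaussian density $g$, and $\hat\rho(\xi)=\int e^{i\xi\cdot x}\rho\,dx$. For normalized $\rho$ put

$$S(\rho)=-\int\rho\ln\rho,\qquad D(\rho)=S(g)-S(\rho),\qquad \chi^2(\rho)=\int\frac{(\rho-g)^2}{g},$$

$$I(\rho)=4\int|\nabla\sqrt\rho|^2,\qquad J(\rho)=\int\rho\,|\nabla\ln(\rho/g)|^2=I(\rho)-m .$$

We use Pinsker's inequality and Stam's inequality [Sta]:

$$\|\rho-g\|_1^2\le2D(\rho),\qquad D(\rho)\le\frac m2\ln\frac{I(\rho)}m\le\frac12J(\rho).\tag{1.1}$$

If $\rho=g(1+v)$, then $D(\rho)=\int\phi(v)g$, where $\phi(v)=(1+v)\ln(1+v)-v$. One has $\phi(v)\le\min(v^2,2|v|^{3/2})$. For $K\ge1$ and $1+v\le K$, one also has $\phi(v)\ge v^2/(2K)$. Hence

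$$D(\rho)\le\chi^2(\rho),\qquad\text{and}\qquad \chi^2(\rho)\le2KD(\rho)\ \text{ if }\rho\le Kg.\tag{1.2}$$

Let $P_\tau^*\rho$ be the density of $e^{-\tau}X+(1-e^{-2\tau})^{1/2}G$, where $X$ has density $\rho$ and is independent of $G$. Along this flow $D$ decreases at rate $J$, and $J$ decreases [CS1]. Thus

$$D(P^*_\tau\rho)\ge D(\rho)-\tau J(\rho).\tag{1.3}$$

For normalized $\rho\ne g$ with $I(\rho)<\infty$, define

$$\Lambda=\frac{I(\rho)}{D(\rho)},\qquad \ell=\ln\Big(e+\frac1{D(\rho)}\Big).$$

By (1.1), $\Lambda\ge2$ and $\Lambda\ge1/D(\rho)$.

Finally, let

$$\mathcal E_N(d,B)=\inf\{D(\rho_N):\ \rho\text{ normalized},\ D(\rho)\ge d,\ J(\rho)\le B\}.$$

Let $\mathcal E^K_N(d,B)$ be the same infimum under the further constraint $K^{-1}g\le\rho\le Kg$.

**Main Theorem (Speed limit).** *There are $d_0,c,C>0$, depending only on $m$, such that the following holds for $0<d\le d_0$, $B\ge1$, $K\ge2$ and $\lambda=B/d$.*

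*(1) For every $N\ge2$,*

$$\max(N,\lambda)^{-C\min(N,\lambda)}\le\mathcal E_N(d,B)\le\mathcal E_N^K(d,B)\le\max(N,\lambda)^{-c\min(N,\lambda)}.$$

*(2) For $2\le N\le c\lambda$,*

$$(c/K)^NQ_N\le\mathcal E_N^K(d,B)\le C^NQ_N,\qquad Q_N:=d^N\Big(\lambda\ln\frac1d\Big)^{-m(N-1)/2}.$$

*One smooth density, independent of $N$, satisfies all the upper bounds.*

For $m=1$, $N=2$ and fixed $K$, part (2) says that the least relative entropy left after one step is of order

$$\frac{d^{5/2}}{\sqrt{B\ln(1/d)}}.$$

Letting $B\to\infty$ recovers the instability found in [BCG2], now with its exact rate in this class.

## Section 2. Entropy and Frequency

We first show that the entropy is visible in $\hat\rho$ at a frequency $O(\sqrt\Lambda)$. This needs a smoothing kernel with compactly supported Fourier transform whose entropy cost is of the same order as that of a Gaussian kernel.

**Lemma 2.1.** *For each $T\ge1$ there is a bounded probability density $\kappa_T$ on $\mathbb R^m$, with second moment at most $C$ and with $\hat\kappa_T$ supported in $[-T,T]^m$, such that*

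$$S(\rho*\kappa_T)-S(\rho)\le C\,I(\rho)/T^2$$

*for every normalized $\rho$ with $I(\rho)<\infty$.*

*Proof.* Let $\kappa_0(y)=(\sin(y/4)/y)^4$. Let $\kappa$ be the probability density on $\mathbb R$ proportional to $\kappa_0(y)+\kappa_0(y-2\pi)$. Its Fourier transform is supported in $[-1,1]$. The two summands have no common zero and $\sin^4+\cos^4\ge\frac12$, so $\kappa(y)\asymp(1+|y|)^{-4}$.

Let $\psi$ be the increasing diffeomorphism of $\mathbb R$ for which $\psi(G_1)$ has density $\kappa$. Comparing tails gives

$$(1+|\psi(x)|)^{-3}\asymp \frac{e^{-x^2/2}}{1+|x|}.$$

Therefore

$$\psi'(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}\,\kappa(\psi(x))}\asymp(1+|x|)^{4/3}e^{x^2/6},$$

and so $E\psi'(G_1)^2<\infty$.

Let $\kappa_T$ be the density of $Y=T^{-1}(\psi(G_1),\dots,\psi(G_m))$. For almost every $s$, apply the Gaussian logarithmic Sobolev inequality [Gro] to $\rho(s-Y)$ as a function of $G$:

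$$E(\rho\ln\rho)(s-Y)-(\rho*\kappa_T)(s)\ln(\rho*\kappa_T)(s)\le\frac2{T^2}\sum_iE\big[\psi'(G_i)^2(\partial_i\sqrt\rho)^2(s-Y)\big].$$

Integrate in $s$. The left side becomes $S(\rho*\kappa_T)-S(\rho)$, and the right side becomes $E\psi'(G_1)^2\,I(\rho)/(2T^2)$. ∎

**Proposition 2.2.** *Let $\rho\ne g$ be normalized, with $I(\rho)<\infty$. There is $\xi\in\mathbb R^m$ such that*

$$|\xi|^2\le C\Lambda,\qquad|\hat\rho(\xi)-\hat g(\xi)|\ge\Lambda^{-C}.$$

*Proof.* Write $D=D(\rho)$. Take $T^2=C_1\Lambda$, with $C_1\ge1$ so large that the bound in Lemma 2.1 is at most $D/2$. Put $p=\rho*\kappa_T$ and $q=g*\kappa_T$. Since $S(q)\ge S(g)$,

$$S(q)-S(p)\ge D/2.\tag{2.1}$$

Let $\delta$ be the maximum of $|\hat\rho-\hat g|$ on $[-T,T]^m$, and let $\theta=T^m\delta$. Fourier inversion gives $\|p-q\|_\infty\le\theta$.

Suppose $\theta\le1$, so that $p,q\le2$. The function $x\ln x$ is Hölder continuous on $[0,2]$ with exponent $\frac{m+2}{m+3}$. With $\beta=\frac{m+1}{m+3}$ it follows that

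$$|S(p)-S(q)|\le C\theta^{1/(m+3)}\int(p+q)^\beta .$$

By Hölder's inequality, the last integral is at most

$$\Big(\int(p+q)(1+|x|^2)\Big)^\beta\Big(\int(1+|x|^2)^{-(m+1)/2}\Big)^{1-\beta}\le C .$$

So (2.1) gives $\theta\ge\min(1,(cD)^{m+3})$ in all cases. Since $D\ge1/\Lambda$ and $\Lambda\ge2$, we obtain $\delta\ge\Lambda^{-C}$. ∎

## Section 3. Lower Bounds I - Without Localization

**Theorem 3.1.** *Let $\rho\ne g$ be normalized, with $I(\rho)<\infty$. For every $N\ge2$, both $\|\rho_N-g\|_1$ and $D(\rho_N)$ are at least*

$$\max(N,\Lambda)^{-C\min(N,\Lambda)} .$$

No moment beyond the second is assumed.

For $N\le\Lambda$ we take an $N$-th root of the characteristic function. This is the familiar reason why equal summands give power-type stability in weak distances; compare [BCG2]. For $N>\Lambda$ the root is accurate only on an interval of length about $N^{-1/2}$, and we must continue the estimate from there. Continuation estimates for characteristic functions are classical, going back to Sapogov and others. We prove the version we need.

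**Lemma 3.2.** *Let $F$ be a continuous complex function on a connected set, equal to $1$ at some point. If $|F^N-1|\le\frac12$ on the set, then $|F-1|\le\frac2N|F^N-1|$ there.*

*Proof.* By continuity, $F$ is the principal $N$-th root of $F^N$. The derivative of $w^{1/N}$ has modulus at most $2/N$ on the disc $|w-1|\le\frac12$. ∎

**Lemma 3.3.** *Let $\varphi$ be a characteristic function on $\mathbb R$, and let $\gamma(s)=e^{-s^2/2}$. Suppose $|\varphi-\gamma|\le\delta$ on $[-r,r]$, where $0<r\le1$. Then for every $s>0$ and every integer $k\ge1$,*

$$|\varphi(s)-\gamma(s)|\le\delta\Big(\frac{7k(1+s)}r\Big)^{2k}+2\,\frac{(s^2/2)^k}{k!}.$$

*Proof.* Put $M=\lceil2k(1+s)/r\rceil$ and $h=s/M$. Then $M\ge2k$ and $2kh\le r$. For $|w|=1$, Taylor's formula on the segment from $1$ to $w$ gives

$$\Big|w^M-\sum_{j<2k}\binom Mj(w-1)^j\Big|\le\binom M{2k}|w-1|^{2k}.\tag{3.1}$$

Take expectations in (3.1) twice: with $w=e^{ihX}$, where $X$ has characteristic function $\varphi$, and with $w=e^{ihG_1}$.

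By the binomial theorem, the two expectations of $(w-1)^j$ differ by at most $2^j\delta$. The two expectations of $|w-1|^{2k}=(2-w-\bar w)^k$ differ by at most $4^k\delta$, and the Gaussian one is at most $h^{2k}(2k-1)!!$. Consequently

$$|\varphi(s)-\gamma(s)|\le\delta\sum_{j\le2k}\binom Mj2^j+2\binom M{2k}h^{2k}(2k-1)!!\le\delta(1+2M)^{2k}+\frac{2s^{2k}}{2^kk!}.$$

Finally, $1+2M\le7k(1+s)/r$. ∎

*Proof of Theorem 3.1.* By Pinsker's inequality it suffices to treat the $L^1$ norm. There is nothing to prove if this norm exceeds $\frac14$. So suppose $\|\rho_N-g\|_1\le\varepsilon$ with $0<\varepsilon\le\frac14$.

Take $\xi$ from Proposition 2.2, and put $s_0=|\xi|$ and $\varphi(s)=\hat\rho(s\xi/s_0)$. For some $C_0$ depending only on $m$,

$$s_0^2\le C_0\Lambda,\qquad|\varphi(s_0)-\gamma(s_0)|\ge\Lambda^{-C_0}.\tag{3.2}$$

We also have $|\varphi^N-\gamma^N|\le\varepsilon$ on $\mathbb R$. Lemma 3.2, applied to $\varphi/\gamma$, gives

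$$|\varphi-\gamma|\le\tfrac2N\,\varepsilon\,\gamma^{1-N}\quad\text{on the interval }\{\gamma^N\ge2\varepsilon\}.\tag{3.3}$$

*The case $N\le\Lambda$.* On that interval the right side of (3.3) is at most $(2\varepsilon)^{1/N}$. Outside it, both $|\varphi|$ and $\gamma$ are at most $(3\varepsilon)^{1/N}$. So (3.2) implies $\Lambda^{-C_0}\le2(3\varepsilon)^{1/N}$, and hence $\varepsilon\ge\Lambda^{-CN}$.

*The case $N>\Lambda$.* For $|s|\le N^{-1/2}$ we have $\gamma^N\ge e^{-1/2}>2\varepsilon$. Thus (3.3) gives $|\varphi-\gamma|\le2\varepsilon$ there.

Choose $k=\lceil C_2\Lambda\rceil$, with $C_2$ so large that $k\ge es_0^2$ and $2^{-k}\le\frac14\Lambda^{-C_0}$. Then $(s_0^2/2)^k/k!\le2^{-k}$. Apply Lemma 3.3 with $r=N^{-1/2}$. Since $k\le CN$ and $s_0\le C\sqrt N$, it yields

$$\tfrac12\Lambda^{-C_0}\le2\varepsilon\,(CN^2)^{2k}.$$

Hence $\varepsilon\ge N^{-C\Lambda}$. ∎

## Section 4. Lower Bounds II - The Exact Order

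To find the exponent we must keep track of position as well as frequency. We use the Bargmann transform [Bg]. It is an integral form of the Hermite calculus for $\chi^2$ used, for example, in [BCG4].

Write $z=t+i\xi\in\mathbb C^m$ and $dz=dt\,d\xi$, and set

$$\mathcal Bv(z)=\int v(x)e^{z\cdot x-z\cdot z/2}g(x)\,dx .$$

This map sends the orthonormal Hermite polynomials to the monomials $z^\alpha/\sqrt{\alpha!}$. So for real $v\in L^2(g)$,

$$\pi^{-m}\int|\mathcal Bv|^2e^{-|z|^2}dz=\int v^2g,\qquad|\mathcal Bv(z)|^2\le e^{|z|^2}\int v^2g.\tag{4.1}$$

Directly from the definition,

$$|\mathcal Bv(z)|e^{-|z|^2/2}=e^{-|t|^2}\Big|\int vg\,e^{t\cdot x}e^{i\xi\cdot x}dx\Big|.\tag{4.2}$$

Suppose $\chi^2(\rho_N)<\infty$. Then $\rho_N$ has all exponential moments, and hence so does $\rho$. Put

$$F=\mathcal B(\rho/g),\qquad f=F-1 .$$

The transform of $\rho_N/g$ is $F(z/\sqrt N)^N$. Therefore (4.1) gives

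$$\chi^2(\rho_N)=\Big(\frac N\pi\Big)^m\int|F^N-1|^2e^{-N|z|^2}dz,\qquad|F(z)^N-1|^2\le\chi^2(\rho_N)e^{N|z|^2}.\tag{4.3}$$

**Theorem 4.1.** *Let $\rho\ne g$ be normalized, with $I(\rho)<\infty$. For every $N\ge2$,*

$$\chi^2(\rho_N)\ge c^N D(\rho)^N(\Lambda\ell)^{-m(N-1)/2}.\tag{4.4}$$

*If moreover $\rho\le Kg$, then*

$$D(\rho_N)\ge(c/K)^ND(\rho)^N(\Lambda\ell)^{-m(N-1)/2}.\tag{4.5}$$

The main step places the entropy in the box described in the introduction.

**Proposition 4.2 (Localization in phase space).** *In the setting of Theorem 4.1, suppose $\chi^2(\rho_N)\le1$. Then*

$$\int|f|^2e^{-|z|^2}\omega\,dz\ge cD(\rho),\qquad\omega(z):=\exp\Big(-\frac{|t|^2}{16\ell}-\frac{|\xi|^2}\Lambda\Big).$$

*Proof.* Write $D=D(\rho)$. Put $\tau=1/(2\Lambda)$, $a=e^{-\tau}$ and $\eta=P_\tau^*\rho=g(1+v)$. By (1.3), $D(\eta)\ge D/2$. Also $\mathcal Bv(z)=f(az)$.

For real $t$, (4.3) gives $F(t)\le2e^{|t|^2/2}$. Hence

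$$\int e^{t\cdot x}\eta=e^{|t|^2/2}F(at)\le2e^{|t|^2}.$$

Averaging over $t=G/2$ gives $\int e^{|x|^2/8}\eta\le C$. It follows that $\int|v|g\,e^{|x|^2/8}\le C$.

Let $L=4\sqrt\ell\ge4$ and $V=\int v^2g\,e^{-|x|^2/L^2}dx$. For $|x|>L$ we have $|x|^2/L^2\le|x|^2/8-\ell$. Therefore

$$\int_{|x|>L}|v|g\,e^{|x|^2/L^2}\le Ce^{-\ell}\le CD .$$

Use $\phi(v)\le v^2$ on $|x|\le L$. On $|x|>L$, use $\phi(v)\le2|v|^{3/2}$ and the Cauchy–Schwarz inequality. This gives

$$D/2\le D(\eta)\le eV+C\sqrt{DV},$$

and so $V\ge cD$.

By (4.2) and Plancherel's theorem,

$$\int|f(az)|^2e^{-|z|^2}d\xi=(2\pi)^{m/2}\int v^2g\,e^{-|x-2t|^2/2}dx .$$

Multiply by $e^{-|t|^2/L^2}$ and integrate in $t$. On the right side, the region $|t-x/2|\le1$ alone contributes at least $cV$. Thus

$$cD\le\int|f(az)|^2e^{-|z|^2-|t|^2/L^2}dz .$$

Now substitute $z\mapsto z/a$, and use $1+1/\Lambda\le a^{-2}\le e^{1/2}$. ∎

*Proof of Theorem 4.1.* Write $D=D(\rho)$ and $\varepsilon=\chi^2(\rho_N)$. By Theorem 3.1, $\varepsilon>0$.

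Stam's inequality gives $D\Lambda^{-1/4}\le D^{5/4}e^{-D/(2m)}\le C$. Since $m(N-1)/2\ge N/4$, the right side of (4.4) is at most $\frac14$ when $c$ is small. So we may assume $\varepsilon<\frac14$.

Define $r>0$ by $e^{-Nr^2}=4\varepsilon$, and let

$$A=\{z:\ |z|>r,\ |f(z)|\le4\}.$$

We claim that

$$|f|^N\le2^N|F^N-1|\quad\text{outside }A.\tag{4.6}$$

On the ball $|z|\le r$, (4.3) gives $|F^N-1|\le\frac12$. Lemma 3.2 then gives $|f|\le|F^N-1|\le\frac12$, which implies (4.6). If instead $|f|>4$, then $|F|\ge\frac34|f|\ge3$. In that case $|F^N-1|\ge(\frac23|F|)^N\ge(|f|/2)^N$. This proves the claim.

On $A$ we have

$$\int_A|f|^2e^{-|z|^2}dz\le16e^{-7r^2/8}\int e^{-|z|^2/8}dz\le C\varepsilon^{7/(8N)} .$$

On the complement, use Hölder's inequality and $\omega\le1$, and then (4.6) and (4.3):

$$\int_{A^c}|f|^2e^{-|z|^2}\omega\le\Big(\int_{A^c}|f|^{2N}e^{-N|z|^2}\Big)^{1/N}\Big(\int\omega\Big)^{1-1/N}\le C\varepsilon^{1/N}(\Lambda\ell)^{m(N-1)/(2N)} .$$

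By Proposition 4.2, one of these two bounds is at least $cD$. If it is the second, we have (4.4). If it is the first, then

$$\varepsilon\ge c^ND^{8N/7}\ge c^ND^N\Lambda^{-N/7}.$$

This also implies (4.4), because $N/7\le m(N-1)/2$.

Finally, $\rho\le Kg$ implies $\rho_N\le K^Ng$. So (4.5) follows from (4.4) and (1.2). ∎

*Remark.* The hypothesis $\rho\le Kg$ is used only to pass from $\chi^2$ to $D$. Without it, Theorem 3.1 gives $D(\rho_N)\ge\Lambda^{-CN}$ for $N\le\Lambda$. We do not determine the exact exponent for $D$ in that generality.

## Section 5. How to converge as fast as possible

**Theorem 5.1.** *Let $0<d\le d_0$, $B\ge1$ and $\lambda=B/d$. There is a smooth normalized density $\rho$ with*

$$\tfrac12g\le\rho\le\tfrac32g,\qquad d\le D(\rho)\le3d,\qquad J(\rho)\le B,$$

*such that for every $N\ge2$,*

$$D(\rho_N)\le\chi^2(\rho_N)\le C^NQ_N+N^{-c\lambda}.\tag{5.1}$$

We perturb $g$ at high frequency, so that the part of $\rho_N-g$ that is linear in the perturbation is very small. This mechanism is also used in [Luo], for a different problem. Here the perturbation must in addition be flat in phase space, bounded relative to $g$, and orthogonal to polynomials of degree up to $c\lambda$. We build it first in one dimension.

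**Lemma 5.2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ be a power of two and let $\pi\le L\le n$. Put $R=n/8$ and $k=\lfloor R^2/16\rfloor$. There is a smooth real function $u$ on $\mathbb R$ such that*

$$\int u^2g\asymp L,\qquad\int(u')^2g\le Cn^2L,\qquad|u|\le Ce^{L^2},\tag{5.2}$$

$$|\mathcal Bu(z)|\le Cn^{-1/2}e^{|z|^2/2}\ \text{ on }\mathbb C,\qquad|\mathcal Bu(z)|\le(|z|/R)^k\ \text{ for }|z|\le R.\tag{5.3}$$

*Proof.* The Rudin–Shapiro signs [Ru] satisfy $|\sum_{l<n}\epsilon_le^{ilx}|\le\sqrt{2n}$ for all real $x$. Define

$$P(x)=n^{-1/2}\sum_{l=0}^{n-1}\epsilon_l\cos((n+l)x),\qquad W(x)=\int_{-L}^Le^{-(x-y)^2/2}dy,$$

$$u_0=\sqrt{2\pi}\,e^{x^2/4}\,WP .$$

Then $|P|\le\sqrt2$, and $P^2$ has mean $\frac12$ over a period. Bernstein's inequality gives $|P'|\le2\sqrt2\,n$. Also $W\ge c$ on $[-L,L]$, and

$$\int W^2\le CL,\qquad\int(W')^2\le C,\qquad\int x^2W^2\le CL^3 .$$

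We have

$$\int u_0^2g=\sqrt{2\pi}\int W^2P^2,\qquad\int(u_0')^2g=\sqrt{2\pi}\int\big((WP)'+\tfrac x2WP\big)^2 .$$

So $u_0$ satisfies the first two bounds in (5.2). The third follows from $x^2/4-(x-y)^2/2\le y^2/2$.

By (4.2) and a Gaussian integration in $x$,

$$\begin{aligned}|\mathcal Bu_0(z)|e^{-|z|^2/2}&=\Big|\int e^{-(x-2t)^2/4}W(x)P(x)e^{i\xi x}dx\Big|\\&\le\frac C{\sqrt n}\int_{-L}^Le^{-(y-2t)^2/6}dy\sum_{n\le|l|<2n}e^{-(\xi-l)^2/3}.\end{aligned}\tag{5.4}$$

This is at most $Cn^{-1/2}$ everywhere. For $|z|\le R$ it is at most $Ce^{-n^2/4}$, since then $|\xi-l|\ge7n/8$.

It remains to remove the first $k$ moments. Write

$$e^{3z^2/8}\mathcal Bu_0(z)=\sum_jc_jz^j .$$

The $c_j$ are real, and Cauchy's estimate on $|z|=R$ gives $|c_j|\le Ce^{-n^2/5}R^{-j}$. Let $g_{1/4}$ be the centered Gaussian density of variance $\frac14$, and put

$$u_1=\frac1g\sum_{j<k}(-1)^jc_j\,g_{1/4}^{(j)},\qquad\text{so that}\qquad e^{3z^2/8}\mathcal Bu_1(z)=\sum_{j<k}c_jz^j .$$

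Cramér's bound for the Hermite polynomials [AS, 22.14.17] reads $|He_j(y)|\le C\sqrt{j!}\,e^{y^2/4}$. It gives

$$|g_{1/4}^{(j)}(x)|\le C2^j\sqrt{j!}\,e^{-x^2}.$$

For $j\le k$ we have $2^j\sqrt{j!}\le(R/2)^j$. Summing a geometric series, and then using (4.1),

$$|u_1|+|u_1'|\le Ce^{-n^2/6},\qquad|\mathcal Bu_1(z)|\le Ce^{-n^2/6}e^{|z|^2/2}.$$

For large $n_0$, the function $u=u_0-u_1$ therefore satisfies (5.2) and the first bound in (5.3). Its transform vanishes to order at least $k$ at the origin. On $|z|\le R$ the transform is bounded by $Ce^{-n^2/6+n^2/128}\le1$. The Schwarz lemma gives the second bound in (5.3). ∎

*Proof of Theorem 5.1.* Take $L^2=\frac1{4m}\ln\frac1d$. With $u$ from Lemma 5.2, and $n$ to be chosen, set

$$\rho=g(1+v),\qquad v(x)=\alpha\,u(x_1)\cdots u(x_m).$$

Choose $\alpha>0$ so that $\int v^2g=3d$. By (5.2), $\alpha^2\asymp dL^{-m}$. For small $d_0$,

$$|v|\le C\sqrt d\,e^{mL^2}=Cd^{1/4}\le\tfrac12 .$$

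Again by (5.2),

$$J(\rho)\le2\int|\nabla v|^2g\le C_*dn^2,$$

where $C_*$ depends only on $m$. Let $n$ be the largest power of two with $C_*n^2\le\lambda$. Then $J(\rho)\le B$, and $n^2\asymp k\asymp\lambda\ge1/d$. For small $d_0$ the hypotheses of Lemma 5.2 hold, and also $\alpha\le1$, $R\ge2$ and $k\ge\max(m,4)$.

We have $F=1+f$ with $f(z)=\alpha\prod_i\mathcal Bu(z_i)$. Since $f=O(|z|^3)$ at the origin, $\rho$ is a normalized probability density. By (1.2), $d\le D(\rho)\le3d$.

We now estimate the integral in (4.3), using

$$|F^N-1|\le N|f|(1+|f|)^{N-1}.$$

*The region $|z|\le R$.* Here (5.3) gives $|f|\le(|z|/R)^k\le|z|^2/4$. This region contributes at most

$$N^2\Big(\frac N\pi\Big)^m\int\Big(\frac{|z|}R\Big)^{2k}e^{-N|z|^2/2}dz\le2^mN^2\Big(\frac{2(k+m)}{NR^2}\Big)^k .$$

Since $2(k+m)\le4k\le R^2/4$, this is at most $N^{2-k}\le N^{-c\lambda}$.

*The region $|z|>R$.* By (5.3), $|f|e^{-|z|^2/2}\le\beta$ everywhere, where

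$$\beta^2=Cd\Big(\lambda\ln\frac1d\Big)^{-m/2}.$$

Now $\beta^2\ge c\lambda^{-m-1}$ and $R^2\asymp\lambda$. So $e^{-R^2/2}\le\beta$ for small $d_0$. In this region it follows that

$$|F^N-1|e^{-N|z|^2/2}\le N(2\beta)^{N-1}|f|e^{-|z|^2/2}.$$

By (4.1), the region contributes at most $N^{m+2}(2\beta)^{2N-2}\cdot3d\le C^NQ_N$. Adding the two contributions gives (5.1). ∎

**Completion of the Proof of the Main Theorem.** A normalized density with $D(\rho)\ge d$ and $J(\rho)\le B$ has $\Lambda\le(m+1)\lambda$ and $\ell\le2\ln\frac1d$. The lower bound in (1) therefore follows from Theorem 3.1, and the lower bound in (2) follows from (4.5).

For the upper bounds we use the density of Theorem 5.1, which is admissible for every $K\ge2$. For small $d_0$ we have $C^NQ_N\le\lambda^{-N/4}$. Hence

$$D(\rho_N)\le2\exp\big(-c\min(N\ln\lambda,\ \lambda\ln N)\big).$$

For $N\ge2$ and $\lambda\ge4$, the minimum equals $\min(N,\lambda)\ln\max(N,\lambda)$. Since $\lambda\ge1/d_0$ is large, the factor $2$ can be absorbed. This proves (1).

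For (2), note that $Q_N\ge\lambda^{-(m+1)N}$. If $2\le N\le c'\lambda$ and $\lambda$ is large, then $N/\ln N\le2c'\lambda/\ln\lambda$. For small $c'$ this gives

$$N^{-c\lambda}\le\lambda^{-(m+1)N}\le Q_N .$$

So the first term of (5.1) absorbs the second, which proves (2). ∎
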